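# Matrix Janson Inequalities and Risk Bounds for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares ranking builds its second moment matrix from $N_1N_0$ pairs that share only $N_1+N_0$ samples. For nonnegative scalar sums of this kind, Janson's inequality gives a Gaussian lower tail from second moments alone. We determine what becomes of that inequality for positive semidefinite $d\times d$ matrices. For pairs it survives: the lower tail is at most $ed\exp\{-ct^2/(v_1+v_2\log(ed))\}$, where $v_1$ and $v_2$ are the contributions of single samples and of pairs. The logarithm in the exponent cannot be replaced by anything of smaller order. Thus, unlike the Chernoff and Bernstein inequalities, Janson's inequality does not pass to matrices at the price of a factor $d$. For $k$-tuples with $k\ge3$ the Gaussian tail is lost. We prove a tail with exponent $t^{2/(k-1)}$ and show that this power is optimal. As an application we obtain uniform risk bounds for batch and subsampled ranking that need no norm constraints and allow nearly as many features as there are pairs.

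## 1 Introduction

Bipartite ranking asks for a rule that places positive inputs above negative ones. Under the pairwise squared loss, the data enter through a second moment matrix summed over positive–negative pairs. Gultekin and Paisley [1] used this structure to show that a random subset of the pairs can replace the full set. They applied matrix concentration conditionally on the sample, where the subsampled pairs are independent. For the dependent pairs of the sample itself they used norm bounds and covering numbers. The resulting rate does not distinguish $N_1N_0$ pairs from $\min(N_1,N_0)$ disjoint ones, although they note that keeping only disjoint pairs loses information.

For nonnegative scalars, the tool that measures this information is Janson's inequality [2]. It bounds the lower tail of a sum over overlapping tuples by a Gaussian tail, whose variance counts the overlaps. The matrix version is known for independent summands [3]. To our knowledge it has been open for tuples of any size $k\ge2$. This paper gives upper and lower bounds for every $k$.

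### 1.1 Problem Setup

Let $x^1_1,\dots,x^1_{N_1}\sim\mathcal D^1$ and $x^0_1,\dots,x^0_{N_0}\sim\mathcal D^0$ be independent, and let $\Psi(x^1,x^0)\in\mathbb R^D$ be an arbitrary pair feature. The squared risk is
$$R(w)=\tfrac12\,\mathbb E\,(1-w^\top\Psi)^2 ,$$
with minimizer $w_\star$. The probability that $w$ misranks a pair is at most $2R(w)$.

We study the two algorithms of [1], without their norm constraint.

- **Batch Bipartite Ranking (BBR)** returns a minimizer $w_N$ of the average loss $R_N$ over all pairs.
- **Low Cost Bipartite Ranking (LCBR)** returns a minimizer $w_S$ of the average loss $R_S$ over $S$ pairs drawn uniformly with replacement.

Put $\bar\Psi=(\Psi,1)$ and $\bar\Sigma=\mathbb E\bar\Psi\bar\Psi^\top$, with empirical versions $\bar\Sigma_N$ and $\bar\Sigma_S$. Each risk is half the corresponding quadratic form at $(w,-1)$. A uniform risk bound therefore follows from a lower bound on a random positive semidefinite matrix.

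We treat such matrices in the following generality. Let $z_1,\dots,z_n$ be independent. By tagging each variable with its index, we may assume that they take values in disjoint sets $\Omega_1,\dots,\Omega_n$. Let $\Omega$ be the union of these sets and $\nu$ the sum of the laws of the $z_i$.

A *kernel of order $k$* is a square integrable map $A$ from $\Omega^k$ to the real positive semidefinite $d\times d$ matrices. It must vanish outside the sets $\Omega_{i_1}\times\dots\times\Omega_{i_k}$ with $i_1<\dots<i_k$. Define
$$X=\sum_{i_1<\dots<i_k}A(z_{i_1},\dots,z_{i_k}),\qquad \Lambda=\lambda_{\max}(\mathbb EX-X).$$
For $T\subseteq[k]$, let $A_T$ be the result of integrating out the arguments outside $T$ against $\nu$. The variance parameters are
$$v_j=\sum_{|T|=j}\Big\|\int A_T^2\,d\nu^{j}\Big\|,\qquad j=1,\dots,k. \tag{1}$$
As in Janson's inequality, these second moments are not centered.

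The basic example is a *$k$-sample average*. Here $X$ averages a positive semidefinite function $H(x^1,\dots,x^k)$ over all tuples from $k$ independent i.i.d. samples of sizes $N_1,\dots,N_k$. The term of (1) indexed by $T$ is then
$$\frac{\|\mathbb E H_T^2\|}{\prod_{j\in T}N_j},\qquad H_T=\mathbb E[H\mid x^j,\ j\in T]. \tag{2}$$

Section 2 proves the inequality for pairs and applies it to BBR. Section 3 treats LCBR. Section 4 treats higher orders and proves the lower bounds. Section 5 discusses related work, Section 6 gives examples, and Section 7 concludes.

**Remark:** We write $\|\cdot\|$ for the Euclidean, operator and $L^2$ norms. In the upper bound proofs we may assume that $\Omega$ is finite and that every point has positive mass. To see this, replace $A$ by its conditional expectations along finite partitions of the $\Omega_i$, chosen so that these converge to $A$ in $L^2$. This preserves positivity and $\mathbb EX$. It does not increase any $v_j$, because $(\mathbb EM)^2\preceq\mathbb EM^2$ for symmetric $M$. The tail bounds pass to the limit.

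**Additional assumptions:** The ranking results assume only that $\mathbb E\|\Psi\|^4<\infty$ and $\bar\Sigma\succ0$.

## 2 Batch Bipartite Ranking (BBR)

The main result is a matrix Janson inequality for pairs.

**Theorem 1.** Let $C_0=12000$. For every kernel of order two and every $t>0$,
$$P(\Lambda\ge t)\le ed\,\exp\left\{-\frac{t^2}{C_0\,\big(v_1+v_2\log(ed)\big)}\right\}. \tag{3}$$

The bound does not depend on $n$, on a norm bound for $A$, or on any moment beyond the second. Section 4 shows that the factor $\log(ed)$ is necessary.

The classical scalar proof applies Harris's inequality to the decreasing function $e^{-X}$. This route is unavailable, because the matrix exponential is not operator monotone. We instead condition on the bad event and compare the conditional law with the original one. The loss of probability mass acts as a small adaptive deletion of samples. We remove the two arguments of $A$ one at a time. After the first step, the deletion becomes part of the test vector in a larger space, so the second step can control it uniformly.

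We need two lemmas. Let $h(y)=y/(1+y)$. Completing the square gives, for symmetric $Y\succ-I$,
$$\langle u,h(Y)u\rangle=\min_a\big\{\langle u+a,Y(u+a)\rangle+\|a\|^2\big\}. \tag{4}$$
The first lemma is a form of the matrix martingale bounds of [4, 5].

**Lemma 1.** Let $Y_1,\dots,Y_n\succ-I$ be adapted symmetric operators on a finite-dimensional Euclidean space, defined on a finite probability space. Put $\tau=\sum_i\mathbb E\operatorname{tr}(Y_i-h(Y_i))$. For $\Gamma>0$, with probability at least $1-\tau/(e^\Gamma-\Gamma-1)$,
$$\sum_iY_i\succeq\sum_i\mathbb E_{i-1}h(Y_i)-\Gamma I .$$

**Proof.** Let $M=\sum_i(\mathbb E_{i-1}h(Y_i)-Y_i)$. Since $\log x\le x-1$, and $e^{-y}\le1-h(y)$ for $y>-1$,
$$\log\mathbb E_{i-1}e^{-Y_i}\preceq-\mathbb E_{i-1}h(Y_i).$$
Lieb's theorem [6] states that, for symmetric $U$, the map $W\mapsto\operatorname{tr}\exp(U+\log W)$ is concave on positive definite matrices. Applying it with Jensen's inequality for $i=n,\dots,1$ gives $\mathbb E\operatorname{tr}e^M\le\operatorname{tr}I$. Hence
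$$\mathbb E\operatorname{tr}(e^M-M-I)\le-\mathbb E\operatorname{tr}M=\tau .$$
The function $e^y-y-1$ is nonnegative, and it increases for $y>0$. Markov's inequality finishes the proof. $\square$

Now fix an event of probability $e^{-s}>0$ and let $Q$ be the law conditioned on it. For $x\in\Omega_i$ define
$$q(x)=\frac{Q(z_i=x\mid z_1,\dots,z_{i-1})}{\nu(x)},\qquad\beta=\min(q,1),\qquad\alpha=1-\beta,\qquad\phi=\sqrt\beta .$$
These are random functions on $\Omega$, and $0\le1-\phi\le\alpha$.

**Lemma 2.** If $L>4s$, then $Q(\|\alpha\|^2\le L)\ge1/2$.

**Proof.** The chain rule for relative entropy gives $\mathbb E_Q\int(q\log q-q+1)\,d\nu=s$. The integrand is at least $\alpha^2/2$. Apply Markov's inequality. $\square$

**Proof of Theorem 1.** We may assume $P(\Lambda\ge t)=e^{-s}>0$. Condition on this event, and take all probabilities below under $Q$. The symbol $\mathbb EX$ still denotes the original mean. Set
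$$\ell=\log(ed),\quad\Gamma=5\ell,\quad L=4s+4\Gamma,\quad\bar v=v_1+Lv_2,\quad\theta=\sqrt{\Gamma/\bar v}.$$
Write $B(x)=\int A(x,y)\,d\nu(y)$ and $B'(y)=\int A(x,y)\,d\nu(x)$.

After revealing $z_i$, toss a fresh coin $\xi_i\in\{0,1\}$ with success probability $\beta(z_i)/q(z_i)$. For any $f$ determined by the past,
$$\mathbb E_{i-1}[\xi_if(z_i)]=\int_{\Omega_i}\beta f\,d\nu. \tag{5}$$

*Step 1: the second argument.* Let $Z(y)=\sum_i\xi_iA(z_i,y)$. For $y\in\Omega_j$, this is determined before step $j$. Positivity gives $X\succeq\sum_j\xi_jZ(z_j)$.

Apply Lemma 1 to $Y_j=\theta\xi_jZ(z_j)$. The product of two positive semidefinite matrices has nonnegative trace. Expanding $Z(y)^2$ and using (5) with $\beta\le1$ therefore gives
$$\mathbb E_Q\operatorname{tr}Z(y)^2\le\operatorname{tr}B'(y)^2+\int\operatorname{tr}A(x,y)^2\,d\nu(x).$$
Since $Y_j-h(Y_j)\preceq Y_j^2$, we get $\tau\le\theta^2d(v_1+v_2)\le d\Gamma$.

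On the event given by Lemma 1, fix a unit vector $u$. Let $a(y)$ be the minimizer in (4) for the operator $\theta Z(y)$ and the vector $\phi(y)u$. Put $\zeta=(\phi-1)u+a$. Then
$$\theta u^\top Xu\ \ge\ \theta\sum_i\xi_i\int(u+\zeta(y))^\top A(z_i,y)(u+\zeta(y))\,d\nu(y)+\|a\|^2-\Gamma. \tag{6}$$

*Step 2: a quadratic form with small trace.* The integrals in (6) are quadratic forms in $(u,\zeta)\in\mathbb R^d\oplus L^2(\nu;\mathbb R^d)$. This space may have arbitrarily large dimension, so we first replace them by smaller forms. In this step $u$ and $\zeta$ are arbitrary. Define
$$G_x\zeta=\int A(x,y)\zeta(y)\,d\nu(y),\qquad W_x=B(x)+\frac{I}{2\theta},$$
$$F_x(u,\zeta)=u^\top B(x)u+2u^\top G_x\zeta+(G_x\zeta)^\top W_x^{-1}G_x\zeta .$$
With $p=W_x^{-1}G_x\zeta$, the inequality $B(x)\preceq W_x$ gives
$$0\le\int(\zeta-p)^\top A(x,\cdot)(\zeta-p)\,d\nu\le\int\zeta^\top A(x,\cdot)\zeta\,d\nu-p^\top G_x\zeta .$$
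Hence the $i$-th integral in (6) is at least $F_{z_i}(u,\zeta)$. We also have
$$F_x(u,\zeta)=\big\|W_x^{1/2}u+W_x^{-1/2}G_x\zeta\big\|^2-\frac{\|u\|^2}{2\theta}\ \ge\ -\frac{\|u\|^2}{2\theta}. \tag{7}$$

Give the enlarged space the squared norm $\|u\|^2+\|\zeta\|^2/L$, and let $Y_x$ be the operator of the form $\theta F_x$. By (7), $Y_x\succeq-I/2$. In orthonormal coordinates $Y_x=Y_x'+Y_x''$, where
$$Y_x'=\theta\begin{pmatrix}B(x)&\sqrt L\,G_x\\ \sqrt L\,G_x^*&0\end{pmatrix},\qquad Y_x''=\theta\begin{pmatrix}0&0\\0&L\,G_x^*W_x^{-1}G_x\end{pmatrix}\succeq0 .$$

Let $\rho(y)=2y^2$ for $|y|\le1/2$ and $\rho(y)=2|y|-1/2$ otherwise. This function is 2-Lipschitz and at most $2y^2$. It dominates $y-h(y)$ on $[-1/2,\infty)$. The ordered eigenvalues of $Y_x$ exceed those of $Y_x'$ by nonnegative amounts whose sum is $\operatorname{tr}Y_x''$. Therefore
$$\operatorname{tr}(Y_x-h(Y_x))\le2\operatorname{tr}\big((Y_x')^2\big)+2\operatorname{tr}Y_x''\le\theta^2\big(2\operatorname{tr}B(x)^2+8L\operatorname{tr}G_xG_x^*\big). \tag{8}$$
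Here we used $W_x^{-1}\preceq2\theta I$. Note that $G_xG_x^*=\int A(x,y)^2\,d\nu(y)$.

Finally, expanding about $(u,0)$ and using (7) gives
$$F_x(u+b,\zeta+c)\ge u^\top B(x)u+2u^\top B(x)b+2u^\top G_x(\zeta+c)-\frac{\|b\|^2}{2\theta}.$$
Insert this in (4) and minimize over $b$ and $c$. The quadratic form of $h(Y_x)$ at $(u,\zeta)$ is then at least
$$\theta u^\top B(x)u+2\theta u^\top G_x\zeta-2\theta^2\|B(x)u\|^2-\theta^2L\|G_x^*u\|^2. \tag{9}$$

*Step 3: the first argument.* Apply Lemma 1 to $\xi_iY_{z_i}$. By (5) and (8), we have $\tau\le8d\Gamma$. The two applications of Lemma 1 fail with total probability at most
$$\frac{9d\Gamma}{e^\Gamma-\Gamma-1}<\frac13 .$$
By Lemma 2, there is an outcome with $\Lambda\ge t$ on which both succeed and $\|\alpha\|^2\le L$.

Fix that outcome and a unit vector $u$ with $u^\top(\mathbb EX-X)u\ge t$. Take $a$ and $\zeta$ from Step 1. The conclusion of Lemma 1 holds for all vectors, so we may use it at $(u,\zeta)$. Together with (6) and (9), it gives
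$$\theta u^\top Xu\ge\theta\int\beta(x)\big(u^\top B(x)u+2u^\top G_x\zeta\big)\,d\nu(x)-2\theta^2\bar v+\|a\|^2-\Gamma\Big(2+\frac{\|\zeta\|^2}L\Big). \tag{10}$$

*Step 4: the deleted mass.* Cauchy–Schwarz gives three estimates:
$$\int\beta\,u^\top Bu\,d\nu\ \ge\ u^\top(\mathbb EX)u-\sqrt{Lv_1},$$
$$\iint\beta(x)(\phi(y)-1)\,u^\top A(x,y)u\,d\nu^2\ \ge\ -\int\alpha\,u^\top B'u\,d\nu\ \ge\ -\sqrt{Lv_1},$$
$$\iint(1-\alpha(x))\,u^\top A(x,y)a(y)\,d\nu^2\ \ge\ -\big(\sqrt{v_1}+\sqrt{Lv_2}\big)\|a\|\ \ge\ -\sqrt{2\bar v}\,\|a\|.$$
The second uses $u^\top Au\ge0$. This is what avoids a term of order $L\sqrt{v_2}$, which would destroy the Gaussian tail.

Since $\|\zeta\|^2\le2L+2\|a\|^2$ and $L\ge4\Gamma$, inequality (10) yields
$$\theta t\le3\theta\sqrt{Lv_1}+2\theta\sqrt{2\bar v}\,\|a\|-\tfrac12\|a\|^2+2\theta^2\bar v+4\Gamma\le3\theta\sqrt{Lv_1}+6\theta^2\bar v+4\Gamma .$$
Thus
$$t\le3\sqrt{Lv_1}+10\sqrt{\Gamma\bar v}\le\sqrt L\,\big(8\sqrt{v_1}+10\sqrt{5\ell v_2}\big).$$
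Using $L\le20(s+\ell)$, we obtain $t^2\le C_0(s+\ell)(v_1+\ell v_2)$. This is (3). $\square$

**Remark:** The proof uses $d$ only to bound the traces of $\int B^2$ and $\int B'^2$ by $dv_1$, and the trace of $\iint A^2$ by $dv_2$. Any number $d\ge1$ with these properties may replace the dimension.

The theorem covers Janson's original setting for graphs, where each vertex is kept independently.

**Corollary 1.** Let $\xi_i\sim\mathrm{Bernoulli}(p_i)$ be independent, and let $A_{ij}=A_{ji}\succeq0$ be fixed matrices with $A_{ii}=0$. Put
$$X=\sum_{i<j}\xi_i\xi_jA_{ij},\qquad\Delta_1=\Big\|\sum_ip_i\Big(\sum_jp_jA_{ij}\Big)^2\Big\|,\qquad\Delta_2=\Big\|\sum_{i<j}p_ip_jA_{ij}^2\Big\|.$$
Then
$$P(\Lambda\ge t)\le4d\exp\left\{-\frac{t^2}{4C_0(\Delta_1+\Delta_2\log(ed))}\right\}.$$

**Proof.** Take independent $\xi_i',\xi_i''\sim\mathrm{Bernoulli}(p_i/2)$ and put $X'=2\sum_{i\ne j}\xi_i'\xi_j''A_{ij}$. This sum has mean $\mathbb EX$ and parameters $v_1=\Delta_1$, $v_2=2\Delta_2$. With $v=v_1+v_2\log(ed)$, define the convex function
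$$\Phi(M)=\exp\big\{\lambda_{\max}(\mathbb EX-M)_+^2/(2C_0v)\big\}.$$
Integrating (3) gives $\mathbb E\Phi(X')\le1+ed$.

The matrix $X$ is affine in each $\xi_i$. Replacing $\xi_i$ by $\xi_i'+\xi_i''$, an integer variable with the same mean, therefore cannot decrease $\mathbb E\Phi(X)$. After all replacements, the matrix is the conditional expectation of $X'$ given the sums $\xi_i'+\xi_i''$. Jensen's inequality gives $\mathbb E\Phi(X)\le\mathbb E\Phi(X')$, and Markov's inequality applies. $\square$

For $d=1$ this is Janson's inequality for graphs, up to constants.

We now return to ranking. Take $d=D+1$, $\ell=\log(ed)$ and $H=\bar\Sigma^{-1/2}\bar\Psi\bar\Psi^\top\bar\Sigma^{-1/2}$. With $\Sigma=\mathbb E\Psi\Psi^\top$, let $g=\Sigma^{-1/2}\Psi\,(1-w_\star^\top\Psi)$, which has mean zero. For $b\in\{0,1\}$ define
$$\sigma_b^2=\big\|\mathbb E\,(\mathbb E[H\mid x^b])^2\big\|,\quad\sigma^2=\|\mathbb EH^2\|,\quad\gamma_b=\mathbb E\big\|\mathbb E[g\mid x^b]\big\|^2,\quad\gamma=\mathbb E\|g\|^2 ,$$
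$$v_N=\frac{\sigma_1^2}{N_1}+\frac{\sigma_0^2}{N_0}+\frac{\ell\sigma^2}{N_1N_0},\qquad\gamma_N=\frac{\gamma_1}{N_1}+\frac{\gamma_0}{N_0}+\frac{\gamma}{N_1N_0}.$$

**Theorem 2.** For $\epsilon\in(0,1)$, there is an event $\mathcal G$ of probability at least $1-ed\exp\{-\epsilon^2/(C_0v_N)\}$ on which
$$R(w)\le\frac{R_N(w)}{1-\epsilon}\qquad\text{for all }w\in\mathbb R^D .$$
Moreover,
$$\mathbb E\big[(R(w_N)-R(w_\star))\,\mathbb I_{\mathcal G}\big]\le\frac{\gamma_N}{2(1-\epsilon)^2}.$$

**Proof.** Take $\mathcal G=\{\bar\Sigma_N\succeq(1-\epsilon)\bar\Sigma\}$. Theorem 1 and (2) give the first claim.

Let $\Sigma_N$ and $g_N$ be the averages of $\Psi\Psi^\top$ and $g$ over all pairs. On $\mathcal G$, the normal equations give
$$\Sigma^{1/2}(w_N-w_\star)=\big(\Sigma^{-1/2}\Sigma_N\Sigma^{-1/2}\big)^{-1}g_N .$$
The excess risk is half the squared norm of this vector, so it is at most $\|g_N\|^2/(2(1-\epsilon)^2)$. Disjoint pairs contribute nothing to $\mathbb E\|g_N\|^2$. Counting the other pairs gives $\mathbb E\|g_N\|^2\le\gamma_N$. $\square$

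## 3 Low Cost Bipartite Ranking (LCBR)

Subsampling adds one term of order $1/S$ to each bound. Define
$$v_S=v_N+\frac{\ell\sigma^2}S,\qquad\gamma_S=\gamma_N+\frac\gamma S .$$

**Theorem 3.** For $\epsilon\in(0,1)$, there is an event $\mathcal G$ of probability at least $1-(ed+2)\exp\{-\epsilon^2/(24C_0v_S)\}$ on which $R(w)\le R_S(w)/(1-\epsilon)$ for all $w$. Moreover,
$$\mathbb E\big[(R(w_S)-R(w_\star))\,\mathbb I_{\mathcal G}\big]\le\frac{\gamma_S}{2(1-\epsilon)^2}.$$

**Proof.** We condition on the sampled indices, which are independent of the data. For nonnegative pair weights $\pi$, define
$$\|\pi\|_*^2=\sigma_1^2\sum_i\Big(\sum_j\pi_{ij}\Big)^2+\sigma_0^2\sum_j\Big(\sum_i\pi_{ij}\Big)^2+\ell\sigma^2\sum_{i,j}\pi_{ij}^2 .$$
This equals $v_1+\ell v_2$ for the sum $\sum\pi_{ij}H(x^1_i,x^0_j)$. The function $\|\cdot\|_*$ is convex and increases in each weight.

LCBR gives weight $1/S$ to each draw. Since $1\le\sigma_b\le\sigma$, these weights satisfy $\mathbb E\|\pi\|_*^2\le3v_S$. The set $\mathcal T$ of index sequences with $\|\pi\|_*^2\le6v_S$ therefore has probability at least $1/2$.

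Talagrand's convex distance inequality [7] gives the following, except with probability $2e^{-r^2/4}$. There is a distribution on $\mathcal T$ such that, if $\omega_s$ is its probability of agreeing with the observed sequence at draw $s$, then $\sum_s(1-\omega_s)^2\le r^2$.

Take $r=\epsilon\sqrt S/2$, and let $\pi'$ give weight $\omega_s/S$ to draw $s$. Then $\pi'\le\pi$, and $\pi'$ has total mass at least $1-\epsilon/2$. It is also dominated by a convex combination of weights from $\mathcal T$, so $\|\pi'\|_*^2\le6v_S$.

Apply Theorem 1 to $\pi'$ with $t=\epsilon/2$. The event $\mathcal G=\{\bar\Sigma_S\succeq(1-\epsilon)\bar\Sigma\}$ fails with probability at most
$$2e^{-\epsilon^2S/16}+ed\,e^{-\epsilon^2/(24C_0v_S)} .$$
The first claim follows because $v_S\ge1/S$. For the second, repeat the proof of Theorem 2 with the subsample average $g_S$, for which $\mathbb E\|g_S\|^2\le\mathbb E\|g_N\|^2+\gamma/S$. $\square$

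The two algorithms have the same guarantees, up to constants, once $S\ge\max\{\ell\sigma^2/v_N,\ \gamma/\gamma_N\}$. This size can be linear or quadratic in the number of samples, depending on how much of the variation belongs to single samples.

## 4 Multipartite Ranking and Lower Bounds

Ranking $k$ ordered classes leads to sums over $k$-tuples. The scalar Janson inequality has a Gaussian tail for every $k$. For matrices we obtain a different bound, whose proof is in the appendix.

**Theorem 4.** For every $k\ge2$ there is a constant $C_k$ with the following property. For a kernel of order $k$ and $\delta\in(0,1)$, put $\ell_n=\log(edn)$ and $L_\delta=\ell_n+\log(1/\delta)$. With probability at least $1-\delta$,
$$\Lambda\le C_k\Big(v_1L_\delta+\ell_n\sum_{j=2}^kv_jL_\delta^{\,j-1}\Big)^{1/2}. \tag{11}$$

The term of order $k$ corresponds to a tail of the form $\exp\{-c\,(t^2/(\ell_nv_k))^{1/(k-1)}\}$. The next theorem shows that this power and the logarithm in Theorem 1 are both necessary.

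**Theorem 5.**

(i) Let $\kappa(d)=o(\log d)$ be nonnegative. There are no constants $C,c>0$ such that every two-sample average satisfies
$$P(\Lambda\ge t)\le Cd^{\,C}\exp\{-ct^2/(v_1+\kappa(d)v_2)\}\qquad\text{for all }t>0. \tag{12}$$
With $\kappa=1$, any valid prefactor depending only on $d$ is at least $\exp\{c'(\log d/\log\log d)^2\}$ for infinitely many $d$, where $c'>0$ depends on $c$.

(ii) For every $k\ge3$ there are constants $C_k,c_k>0$ with the following property. For every integer $r\ge2$, some $k$-sample average of rank-one matrices has $d,n\le r^{C_k}$ and
$$P\Big(\Lambda\ge c_k\sqrt{(v_1+\dots+v_k)\,r^{k-1}}\Big)\ge4^{-kr}.$$

In (ii) the confidence level is $\log(1/\delta)\asymp r$, while $\ell_n=O(\log r)$. The power $k-1$ in (11) therefore cannot be lowered. A Gaussian tail for $k\ge3$ with a polynomial prefactor would have to inflate the variance by a power of $d$.

Both parts follow from one construction. Rare samples cancel a large off-diagonal block in expectation. When they are absent from the sample, that block reappears.

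**Lemma 3.** Let $k\ge2$, $K\ge4$ and $r,m\ge1$ be integers. There is a $k$-sample average with sample sizes $Kr,\dots,Kr,Km$ such that
$$P(\Lambda\ge1/4)\ge4^{-kr},\qquad K^{4km}\le d\le K^{5km},$$
$$v_k\le\frac4{r^{k-1}m},\qquad v_j\le\frac{4\binom kj}{(K\min(r,m))^j}\quad(j<k).$$
When $m=1$, its summands have rank one.

**Proof.** For $j<k$, let $x^j$ equal $1-K$ with probability $1/K$ and $1$ otherwise. Put $f=x^1\cdots x^{k-1}$. Each factor has mean zero and second moment $K-1$. Thus $\mathbb Ef^2\le K^{k-1}$, and $Kf^2\le K^{2k-1}$ always.

Let the last variable $y=x^k$ be uniform on $[M]$, where $M=K^{4k}m$. Let $\mathcal H_0$ and $\mathcal H_1$ have orthonormal bases indexed by the subsets of $[M]$ of sizes $m-1$ and $m$, respectively. Their direct sum has dimension $d=\binom{M+1}m$, which lies in the stated range.

Define $b_y:\mathcal H_1\to\mathcal H_0$ by $b_ye_J=e_{J\setminus\{y\}}$ if $y\in J$, and $b_ye_J=0$ otherwise. Then $P_y=b_y^\top b_y$ is a projection with $\mathbb EP_y=K^{-4k}I$. Set
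$$U(u_0,u_1)=u_0+\sqrt K f\,b_yu_1,\qquad H=U^\top U .$$

*Variances.* We have $H^2\preceq(1+Kf^2)H$ and $H\preceq2\operatorname{diag}(I,Kf^2P_y)$. These give $\mathbb EH^2\preceq4K^kI$.

If $k\notin T$, averaging over $y$ gives $0\preceq H_T\preceq2I$. If $k\in T\ne[k]$, a factor of $f$ is averaged out, so
$$H_T=\operatorname{diag}\big(I,\ K\,\mathbb E[f^2\mid x^j,\ j\in T]\,P_y\big),\qquad\mathbb EH_T^2\preceq I .$$
The bounds on the $v_j$ follow from (2).

*Deviation.* With probability $(1-1/K)^{Kr(k-1)}\ge4^{-r(k-1)}$, every entry of the first $k-1$ samples equals $1$.

Let $Y$ be the set of values in the last sample. Each draw repeats an earlier one with probability at most $Km/M\le1/4$. By Markov's inequality, $|Y|\ge Km/2\ge2m$ with probability at least $1/2$.

On these two independent events, take
$$u_0=\sum_{J\subseteq Y,\ |J|=m-1}e_J,\qquad u_1=-K^{-1/2}\sum_{J\subseteq Y,\ |J|=m}e_J,\qquad u=(u_0,u_1).$$
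For a sampled tuple, $Uu$ is the sum of those terms of $u_0$ that contain $y$. Consequently
$$u^\top Xu=\frac{m-1}{|Y|}\|u_0\|^2\le\tfrac12\|u_0\|^2,\qquad\|u_1\|^2=\frac{|Y|-m+1}{Km}\|u_0\|^2\le\|u_0\|^2 .$$
Since $\mathbb Ef=0$, we also have $u^\top(\mathbb EX)u\ge\|u_0\|^2$. Hence $\Lambda\ge1/4$. $\square$

**Proof of Theorem 5.** For (i), take $k=2$ and $r=m$. Then
$$v_1\le\frac8{Km},\qquad v_2\le\frac4{m^2},\qquad8m\log K\le\log d\le10m\log K .$$
For fixed $K$ and all large $m$, we have $\kappa(d)v_2\le1/(Km)$. At $t=1/4$, inequality (12) would give
$$16^{-m}\le C\exp\{10Cm\log K-cKm/144\}.$$
This is false when $K$ is large enough.

Next take $K=m$. Then $v_1+v_2\le12/m^2$, so a prefactor valid for $\kappa=1$ is at least $\exp\{cm^2/192-3m\}$. Here $m\asymp\log d/\log\log d$.

For (ii), take $m=1$ and $K=r^{k-1}$. Then $v_1+\dots+v_k\le2^{k+3}/r^{k-1}$. $\square$

## 5 Related Work

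The scalar inequality is due to Janson [2], and Riordan and Warnke [8] extended it to general increasing events. Maurer [9] gives Gaussian lower tails for incomplete U-statistics with nonnegative bounded scalar kernels. Conditioning on a bad event and bounding the resulting change of measure is the transportation method of Marton [10]. Kozma and Samotij [11] use relative entropy for scalar lower tails.

For independent positive semidefinite summands, second moments suffice for a Gaussian lower tail with a prefactor $d$; see [3, Fact A.1]. Sharper results in that setting include the moment-equivalence bound of Oliveira [12], its dimension-free form [13], and Tropp's Gaussian comparison theorem [3]. Lemma 1 uses Tropp's supermartingale [4] and the trace argument of Hsu, Kakade and Zhang [5].

The closest work on dependent matrices is that of Minsker and Wei. Their moment inequalities for matrix U-statistics [14] are two-sided, so obtaining high confidence from them requires higher moments of the kernel. Their robust estimators [15] work under second moments, but use Hoeffding's averaging over disjoint tuples [16]. Passing to a larger space after each argument is familiar from iterated noncommutative Khintchine inequalities; see [17]. In our proofs the larger space also carries the change of measure. The maps $b_y$ in Lemma 3 are the standard lowering operators on subsets.

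On the ranking side, Gao and Zhou [18] proved consistency of the pairwise squared loss, and Clémençon, Colin and Bellet [19] analyzed risk minimization with subsampled pairs. The bounds of [1] are additive and assume bounded features and weights. Theorems 2 and 3 give relative bounds without these assumptions.

## 6 Examples

### 6.1 Crossed Categorical Features

Let $x^1$ and $x^0$ be uniform on $b_1,b_0\ge2$ categories. Let $\Psi$ list the indicators of all but one of the $d=b_1b_0$ category pairs. After a rotation, $H$ is $d$ times the projection onto the observed category pair. Hence
$$\sigma_1^2=b_1,\qquad\sigma_0^2=b_0,\qquad\sigma^2=d .$$

The event $\mathcal G$ fails whenever a category pair is unobserved. A given category of class $i$ is missed with probability at least $4^{-N_i/b_i}$. By Jensen's inequality, LCBR misses a given category pair with probability at least $4^{-S/d}$. Thus each of the terms $\sigma_1^2/N_1$, $\sigma_0^2/N_0$ and $\sigma^2/S$ is needed.

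### 6.2 Sample Complexity

Take $b_1=b_0=\sqrt d$, and fix the accuracy and confidence. Theorem 2 needs $O(\sqrt d\log d)$ samples from each class, whereas disjoint pairs need at least $d$. This quantifies the information that disjoint pairs lose.

At these sample sizes, Theorem 3 needs $S=O(d\log^2d)$ pairs, and $\mathcal G$ is impossible when $S<d$. For this guarantee with general pair features, the cost can therefore be quadratic in the number of samples, up to logarithms.

## 7 Conclusion

Janson's Gaussian lower tail extends to matrix sums over pairs, with a necessary logarithm of the dimension on the pair variance. For $k$-tuples, the optimal power of $t$ in the exponent is $2/(k-1)$ when the variance may lose only logarithmic factors. These results give risk bounds for batch and subsampled least squares ranking that reflect the value of overlapping pairs.

We have not optimized the constants, and two questions remain. The construction for Theorem 5(i) uses summands of high rank, so the logarithm may be removable for rank-one pair kernels such as those of Theorems 2 and 3. We also do not know whether $\log(edn)$ can be replaced by $\log(ed)$ in Theorem 4 when $k\ge3$.

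## 8 Appendix: Proof of Theorem 4

Suppose $P(\Lambda\ge t)=e^{-s}\ge\delta$. It suffices to bound $t$ by the right side of (11). Condition on this event and use the notation of Lemma 2. Choose $\Gamma=O_k(\ell_n)$, with $\Gamma\ge1$, so that
$$\frac{dn^k}{e^{\Gamma/2}-\Gamma/2-1}\le\frac1{4k}.$$
Set $L=4s+2k3^k\Gamma$, $\bar v=\sum_{j=1}^kv_jL^{j-1}$ and $\theta=\sqrt{\Gamma/\bar v}$.

*Spaces.* Let $\mathcal K_k=\mathbb R^d$ and $\mathcal K_{j-1}=\mathcal K_j\oplus L^2(\nu;\mathcal K_j)$, with squared norm
$$|(g,g')|^2=|g|^2+L^{-1}\int|g'|^2\,d\nu .$$
An element $g\in\mathcal K_j$ is a family of $\mathbb R^d$-valued functions $g_T(x_T)$, indexed by $T\subseteq\{j+1,\dots,k\}$. Its squared norm is $\sum_TL^{-|T|}\|g_T\|^2$. Write $\bar g=\sum_Tg_T$, and identify $\mathbb R^d$ with the component $T=\emptyset$.

*Forms.* We construct positive semidefinite forms $F_{x_1,\dots,x_j}$ on $\mathcal K_j$, each of rank at most $d$. For $j=k$, take the form of $A(x_1,\dots,x_k)$. Given the forms at level $j$, put
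$$\tilde F_{x_1,\dots,x_{j-1}}(g,g')=\int F_{x_1,\dots,x_{j-1},x}\big(g+g'(x)\big)\,d\nu(x).$$
Write this form as $\|U\,\cdot\|^2$, and let $\Pi$ be the orthogonal projection onto $U\mathbb R^d$. Define $F_{x_1,\dots,x_{j-1}}=\|\Pi U\,\cdot\|^2$.

Then $F\le\tilde F$, and their bilinear forms agree when one argument lies in $\mathbb R^d$. Like $A$, these forms vanish unless the indices of their arguments increase.

Let $X_j=\sum_{i_1<\dots<i_j}F_{z_{i_1},\dots,z_{i_j}}$, so that $X_k(u)=u^\top Xu$. By induction, the bilinear form of $X_0$ at $u\in\mathbb R^d$ and $g\in\mathcal K_0$ is $\int u^\top A\bar g\,d\nu^k$. Since $X_0(g-u)\ge0$,
$$X_0(g)\ge u^\top(\mathbb EX)u+2\int u^\top A(\bar g-u)\,d\nu^k. \tag{13}$$

*One step.* Write $X_j=\sum_iZ_j(z_i)$, where
$$Z_j(x)=\sum_{i_1<\dots<i_{j-1}}F_{z_{i_1},\dots,z_{i_{j-1}},x}.$$
For $x\in\Omega_i$, this form is determined before step $i$ and has rank at most $dn^{k-1}$.

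Identify forms with operators, and apply Lemma 1 under $Q$ to $Y_i=h(\theta Z_j(z_i)/2)$ at threshold $\Gamma/2$. We have
$$Y_i\preceq\tfrac\theta2Z_j(z_i),\qquad h(Y_i)=\tfrac12h(\theta Z_j(z_i)),\qquad\tau\le\sum_i\mathbb E_Q\operatorname{rank}Y_i\le dn^k .$$
By Lemma 2 and a union bound, there is an outcome with $\Lambda\ge t$ and $\|\alpha\|^2\le L$ on which
$$\theta X_j\succeq\int\beta\,h(\theta Z_j)\,d\nu-\Gamma I\qquad(j=1,\dots,k). \tag{14}$$

*Iteration.* Fix that outcome and a unit vector $u$ with $u^\top(\mathbb EX-X)u\ge t$. Start from $g^k=u$. Given $g^j$, let $a^j(x)\in\mathcal K_j$ be the minimizer in (4) for $\theta Z_j(x)$ and $\phi(x)g^j$. Put
$$g^{j-1}=\big(g^j,\ (\phi-1)g^j+a^j\big),\qquad\eta_j^2=\int|a^j|^2\,d\nu,\qquad\eta^2=\sum_j\eta_j^2 .$$
From (14) and $F\le\tilde F$,
$$\theta X_j(g^j)\ge\theta X_{j-1}(g^{j-1})+\eta_j^2-\Gamma|g^j|^2 .$$
Also $|g^{j-1}|^2\le3|g^j|^2+2\eta_j^2/L$, so $|g^j|^2\le3^k(1+\eta^2/L)$ for every $j$. Summing over $j$ gives
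$$\theta u^\top Xu\ge\theta X_0(g^0)+\tfrac12\eta^2-k3^k\Gamma. \tag{15}$$

*The remaining integral.* The recursion $\bar g^{j-1}=\phi(x_j)\bar g^j+\bar a^j$ gives
$$\bar g^0=\phi(x_1)\cdots\phi(x_k)\,u+\sum_{j=1}^k\phi(x_1)\cdots\phi(x_{j-1})\,\bar a^j .$$
We have $1-\prod_j\phi(x_j)\le\sum_j\alpha(x_j)$ and $u^\top Au\ge0$. The first term, after subtracting $u$, therefore contributes at least $-k\sqrt{Lv_1}$ to the integral in (13).

For the other terms, $\bar a^j$ is a sum of functions of $x_T$ over the sets $T$ with $\min T=j$. Each has $L^2$ norm at most $L^{(|T|-1)/2}\eta$. Expand $\prod_{i<j}(1-(1-\phi(x_i)))$ over the subsets $T'\subseteq[j-1]$.

Each resulting term is a function of $x_J$, where $J=T\cup T'$, and has norm at most $L^{(|J|-1)/2}\eta$. Its integral against $u^\top A$ equals its integral against $u^\top A_J$. By Cauchy–Schwarz, this is at most $\eta\sqrt{\bar v}$ in absolute value. The pair $(J,j)$ determines the term, so there are at most $k2^k$ terms.

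Combining these estimates with (13) and (15),
$$\theta t\le2k\theta\sqrt{Lv_1}+2k2^k\theta\eta\sqrt{\bar v}-\tfrac12\eta^2+k3^k\Gamma .$$
Maximizing over $\eta$ and substituting $\theta$ gives
$$t\le2k\sqrt{Lv_1}+\big(2k^24^k+k3^k\big)\sqrt{\Gamma\bar v}.$$
Since $\Gamma=O_k(\ell_n)$ and $L=O_k(L_\delta)$, this proves (11). $\square$
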